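# Almost Linear Non-Anticipativity Constraint Sets by Scenario Design for Multistage Stochastic Programs with Independent Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing algorithms minimize the number of scenario pairs that carry non-anticipativity constraints (NACs) for a given scenario set. We choose the scenarios and the pairs together. Consider a multistage stochastic program with relatively complete recourse and independent, finitely valued parameters, which may be endogenous and gradually realized. Call a scenario model $\varepsilon$-accurate if it gives the optimal value within $\varepsilon$ for every payoff in $[0,1]$ that depends on the decisions and the observed outcomes. We prove that if some $\varepsilon$-accurate model has $n$ scenarios, then for any fixed $\delta,\eta>0$ there is an $(\varepsilon+\delta)$-accurate model with at most $n^{1+\eta}$ scenarios and NAC pairs in total, up to a factor polynomial in the numbers of parameters and values. For pipelines of ordered pass/fail trials, with at most $k$ trials in the horizon and polynomially many products and stages, the size is $2^{k+o(k)}$ at fixed accuracy, and non-anticipativity holds exactly. On a family of such pipelines, with high probability, every $1/12$-accurate model built on a Monte Carlo sample has size at least $4^{k-o(k)}$, however its pairs are chosen. The results are asymptotic and concern model size, not solution time.

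**Keywords:** Stochastic programming; Endogenous uncertainty; Non-anticipativity constraints; Scenario generation; Incomplete scenario sets

## 1. Introduction

A scenario-based multistage stochastic program (MSSP) contains one copy of the decision variables for each scenario. Non-anticipativity constraints (NACs) tie two copies together until their scenarios can be told apart. Under *exogenous* uncertainty that moment is known in advance, and $n$ scenarios require only $n-1$ linked pairs. Under *endogenous* uncertainty the decisions determine what is observed. A parameter may also be realized *gradually*, as when a drug passes through successive trials. The linked pairs must then serve every possible order of observation.

The Cartesian product of the outcomes is usually too large, so it is replaced by an incomplete scenario set, typically a sample. Christian et al. (2019) sample such sets and then minimize the number of NAC pairs. The two reductions work against each other. Sampling destroys the product structure that makes most pairs redundant, and the smallest NAC set can then be quadratic in the number of scenarios. This leaves open how small an accurate model can be when scenarios and NAC pairs are both counted.

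In this paper we answer that question, up to lower-order terms in the exponent, for $d$ independent parameters with at most $m$ values each. We assume relatively complete recourse and require accuracy uniformly over payoffs in $[0,1]$ (Definition 1).

1. **NAC pairs need not raise the exponent of the model size.** If some $\varepsilon$-accurate model of an instance has $n$ scenarios, a randomized algorithm produces an $(\varepsilon+2\delta)$-accurate model with at most $n^{1+\eta}(dm)^{O(1)}$ scenarios and pairs, for any fixed $\delta,\eta>0$ (Theorem 7). This holds instance by instance, for any event structure and resource constraints. NACs may go unenforced in rare information states, and their effect is included in the error.

2. **For ordered pass/fail trials, non-anticipativity is exact.** If at most $k$ trials fit in the horizon, $dm$ is polynomial in $k$, and the accuracy is fixed, the size is $2^{k+o(k)}$ for arbitrary success probabilities. The chosen pairs imply the NACs of all pairs (Theorem 8).

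3. **Sampling first can cost a square.** On one family of these pipelines, a $1/12$-accurate model built on a Monte Carlo sample has size at least $4^k/(60k^2)$ with high probability. Reweighting the sample, adding scenarios of weight zero and choosing the pairs optimally do not help (Theorem 9).

Section 1.1 discusses earlier work and Section 2 sets out the model. Section 3 contains the construction, its analysis and a small example. Section 4 proves lower bounds, and Section 5 concludes.

### 1.1. Review of the Literature on Scenario and NAC Generation

Goel and Grossmann (2006) showed that on a full Cartesian product it suffices to link scenarios that differ in one parameter. Colvin and Maravelias (2008, 2010) treated gradual realization in clinical trial planning and used the planning horizon to remove further constraints.

For arbitrary scenario sets, Boland et al. (2016) proved that minimal sufficient NAC sets have a matroid structure. Related reductions are due to Hooshmand and MirHassani (2016) and Apap and Grossmann (2017). Christian et al. (2019) handled gradual realization directly with their SNAC algorithm. Their criterion, that every group of indistinguishable scenarios must induce a connected subgraph, is our starting point. All of these reductions take the scenario set as given. Solak et al. (2010) studied sampling under endogenous uncertainty.

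Other formulations avoid conditional NACs by indexing variables by nodes or by sampling conditionally on the decisions (Pantuso, 2021; Ma et al., 2024). We keep the standard form, with fixed scenarios, fixed weights and pairwise NACs, on which scenario decomposition methods operate. Our lower bounds apply to that form only.

Several of our ingredients come from other areas:

- Naor et al. (1995) built sets of size $2^{k+o(k)}\log d$ that show every pattern on every $k$ binary coordinates, by splitting the coordinates and concatenating shorter strings.
- Hashing coordinates into groups is common in work on combinatorial rectangles (Linial et al., 1997).
- Bounding a product of indices is the hyperbolic cross device familiar from sparse grids (Smolyak, 1963).
- Our condition on the weights is a version of the probable uniformity of Hoza and Lv (2025).

These constructions do not ask for a connecting graph. The $\varepsilon$-$2$-nets of Alon et al. (2020) place a pair in every large range, but do not connect the range. The new step here is to obtain accurate weights and connectivity together at almost linear size. Theorem 9 is close in spirit to the lower bound of Andoni and Zhang (2023) for Steiner spanners of random points.

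## 2. Problem Formulations and Background

### 2.1. MSSPs and their scenario models

Write $[d]=\{1,\dots,d\}$. Parameter $\theta_i$, $i\in[d]$, takes values in a set $\Theta_i$ with $|\Theta_i|\le m$, where $m\ge2$. The full scenario set $\mathbb S=\prod_i\Theta_i$ carries a distribution $P$. A *box* is a set $B=\prod_iB_i$ with $\emptyset\ne B_i\subseteq\Theta_i$. There are at most $2^{dm}$ boxes.

An *event* reveals the value of a fixed function of one parameter. Gradual realization means that a parameter has several events. A set $c$ of events defines a partition $\Pi(c)$ of $\mathbb S$ into classes of indistinguishable scenarios, and every class is a box.

A *plan* is a sequence $x=(x_1,\dots,x_T)$ of decisions, which may be discrete or continuous. The events that occur before period $t$ form a set $c_t(x_{<t})$, and $c_1\subseteq\dots\subseteq c_{T+1}$ along every plan. Exogenous events are those whose timing does not depend on $x$. Let $B_t(x,s)$ be the class of $\Pi(c_t(x_{<t}))$ that contains $s$.

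The plan is feasible in scenario $s$ if $x_t\in X_t(x_{<t},B_t(x,s))$ for all $t$. We assume throughout that the sets $X_t$ are nonempty (relatively complete recourse).

A *payoff* is a function $f(x,B)\in[0,1]$ of the plan and the final box. A bounded objective that also involves unobserved outcomes takes this form after scaling and taking its conditional expectation given the final box.

A *policy* selects a member of $X_t(x_{<t},B)$ at each node $(x_{<t},B)$. The boxes of the nodes that it reaches in any one period partition $\mathbb S$. In particular, so do the boxes of its leaves $(x,B)$. Its value is the sum of $P(B)f(x,B)$ over its leaves. Let $v(f)$ be the supremum of the values of all policies.

A *model* $\mathcal M=(S,Q,E)$ consists of a set $S\subseteq\mathbb S$, a probability distribution $Q$ on $S$, and a graph $(S,E)$. Weights may be zero. Its optimal value is

$$
\begin{aligned}
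v_{\mathcal M}(f)=\sup\ &\sum_{s\in S}Q(s)\,f\big(x^s,B_{T+1}(x^s,s)\big)\\
\text{s.t. }\ &x^s\text{ is feasible in }s &&\forall s\in S,\\
&s\in B_t(x^r,r)\ \Longrightarrow\ x^r_t=x^s_t &&\forall\{r,s\}\in E,\ t\in[T].
\end{aligned}\tag{1}
$$

The last line is the usual conditional NAC. The restriction of any policy to $S$ is feasible in (1).

**Definition 1.** The *size* of $\mathcal M$ is $|S|+|E|$. The model is *$\varepsilon$-accurate* if $|v_{\mathcal M}(f)-v(f)|\le\varepsilon$ for every payoff $f$.

An accurate model can therefore be built once and reused when costs and revenues change.

### 2.2. An Illustrative Example

In the *pipeline problem* (Colvin and Maravelias, 2008; Christian et al., 2019), each of $d$ independent products goes through at most $m-1$ ordered trials. Parameter $\theta_i$ records the trial at which product $i$ fails, or that it passes them all. The event $e_i^j$ reveals whether product $i$ fails at trial $j$, and it cannot precede $e_i^{j-1}$. Durations, resources and the horizon limit the number of trials that a plan can complete. We write $k$ for an upper bound on this number.

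The simplest case, denoted $\mathcal I(d,k)$ with $d\ge k$, has one trial per product and success probability $1/2$. There are $k$ periods. In each one, the plan either tests one untested product or idles. A policy has at most $2^k$ leaves, whereas the full model has $2^d$ scenarios.

## 3. The Proposed Approach for Joint Generation of Scenarios and NACs

### 3.1. A graph-based condition for accuracy

**Definition 2.** Let $L\ge1$ and $0<\delta\le1/2$. A box is *heavy* if $P(B)\ge1/L$. A model is an *$(L,\delta)$-design for $P$* if, for every heavy box $B$,

1. $Q(B)\ge(1-\delta)P(B)$, and
2. $S\cap B$ induces a connected subgraph of $(S,E)$.

Let $\tau(L)$ be the supremum, over all policies, of the total probability of the leaves that are not heavy.

**Lemma 1.** *An $(L,\delta)$-design is $(\delta+\tau(L))$-accurate. Moreover, every feasible solution of (1) yields a policy whose value is within $\delta+\tau(L)$ of the value of that solution.*

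*Proof.* Say that a solution *follows* a policy if, for each heavy leaf $(x,B)$ of the policy, $x^s=x$ for all $s\in S\cap B$. If the policy has value $u$, such a solution has value at least

$$
\sum_{\text{heavy leaves}}Q(B)f(x,B)\ \ge\ (1-\delta)\sum_{\text{heavy leaves}}P(B)f(x,B)\ \ge\ u-\delta-\tau(L).
$$

The same estimate for $1-f$ shows that its value is at most $u+\delta+\tau(L)$. Every policy is followed by its own restriction to $S$. It remains to show that every feasible solution follows some policy.

We build the policy period by period, keeping the following invariant: at each heavy node $(x_{<t},B)$ that is reached, $x^s_{<t}=x_{<t}$ for all $s\in S\cap B$. This is vacuous for $t=1$.

At such a node, the period-$t$ NAC is active on every edge inside $B$. The set $S\cap B$ is nonempty and connected, so its scenarios share one decision $x_t\in X_t(x_{<t},B)$. The policy takes that decision. At other nodes it takes any feasible decision. The parent of a heavy node is heavy, so the invariant persists down to the leaves. ∎

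**Lemma 2.** *If some $\varepsilon$-accurate model has at most $n$ scenarios, then $\tau(n/\delta)\le\varepsilon+\delta$.*

*Proof.* Let $S^*$ be the scenario set of that model. Put $f(x,B)=1$ if $B\cap S^*=\emptyset$, and $f(x,B)=0$ otherwise. The model has value $0$, so $v(f)\le\varepsilon$. Hence, for every policy, the leaves that miss $S^*$ have total probability at most $\varepsilon$. At most $n$ leaves meet $S^*$, and those of probability below $\delta/n$ contribute at most $\delta$. ∎

It is therefore enough to construct designs of size almost linear in $L$.

### 3.2. Construction of almost linear designs

We treat $q$ product distributions $P^1,\dots,P^q$ at once, with one graph and one weight vector for each distribution. The case $q=1$ contains all the ideas.

Each scenario is assembled from pieces of sampled scenarios, and an edge lets one piece be copied from a different sample. Two kinds of pieces are used. *Random groups* of parameters give accurate weights, because they divide the restrictions of any box almost evenly. *Intervals* of parameters give connectivity, because their endpoints can be moved to a position that depends only on the box. A bound on the product of the sample indices lets both kinds coexist without squaring the size.

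Given $L$ and $\delta$, put

$$
\Lambda=\ln(3dmq/\delta)\,\ln(3/\delta),\tag{2}
$$

and define

$$
\begin{gathered}
h=\ln(2L),\qquad W=\ln(3dm/\delta),\qquad g=\big\lceil(h/\Lambda)^{1/3}\big\rceil,\qquad b=\lceil e^{h/g}\rceil,\\
\Gamma=2\sqrt{gh\Lambda},\qquad D=\ln(2q\,4^{dm}),\qquad M=\big\lceil18\,\delta^{-2}\,2^ge^{\Gamma}D\big\rceil,\\
K=2q\big(D+\ln(qM+1)\big),\qquad A=\big\lfloor Ke^{h/g+W}\big\rfloor,\qquad U=AK^{2g}e^h.
\end{gathered}
$$

Here $g$ is the number of pieces of each kind and $M$ is the number of random groupings per distribution. The number $A$ bounds a single sample index, and $U$ bounds the product of the indices.

**Smoothing.** Mix each marginal of $P^\lambda$ with the uniform distribution, giving the latter weight $\delta/(3d)$. Let $\tilde P^\lambda$ be the product of the resulting marginals. Every value has marginal probability at least $e^{-W}$, and

$$
\tilde P^\lambda\ \ge\ \big(1-\delta/(3d)\big)^dP^\lambda\ \ge\ (1-\delta/3)P^\lambda.\tag{3}
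$$

**Random choices.** Let $\mathcal J=[q]\times[M]$. For each $\mu\in\mathcal J$, choose a uniformly random map $\phi_\mu:[d]\to[g]$. For each $\mu\in\mathcal J\cup\{0\}$, draw a list of scenarios $z^\mu_1,z^\mu_2,\dots$, where $z^\mu_a$ has distribution $\tilde P^\lambda$ if $a\equiv\lambda\pmod q$. All these choices are independent. The construction uses only the first $A$ entries of each list.

**Definition 3.** A *mosaic* is a triple $(\mu,p,a)$ consisting of an element $\mu\in\mathcal J$, integer breakpoints $0=p_0\le p_1\le\dots\le p_g\le d$, and indices $a\in[A]^{2g}$ with $\prod_{j=1}^{2g}a_j\le U$. Its *pieces* are

$$
I_j=\{i:\ p_{j-1}<i\le p_j\},\qquad I_{g+j}=\{i:\ i>p_g,\ \phi_\mu(i)=j\},\qquad j\in[g].
$$

They partition $[d]$, and some may be empty. The *scenario of the mosaic* agrees with $z^0_{a_j}$ on $I_j$ and with $z^\mu_{a_{g+j}}$ on $I_{g+j}$, for each $j\in[g]$. Two mosaics are *adjacent* if they have the same $\mu$ and their index vectors differ in at most one entry. Their breakpoints may differ arbitrarily.

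**Algorithm 1** (joint generation of scenarios and NAC pairs).

1. If $L\ge m^d$, return $S=\mathbb S$, the weights $Q^\lambda=P^\lambda$, and all pairs that differ in one parameter. Otherwise make the random choices above.
2. Let $S$ be the set of scenarios of all mosaics.
3. Let $E$ consist of the pairs of distinct scenarios that belong to adjacent mosaics.
4. For each $\mu\in\{\lambda\}\times[M]$, let $Q_\mu$ be the distribution of the scenario of the following random mosaic $(\mu,p,a)$. Take $p=0$ and $a_1=\dots=a_g=1$. Choose $a_{g+1},\dots,a_{2g}$ independently and uniformly from $\{\lambda,\lambda+q,\dots,\lambda+(b-1)q\}$.
5. Return $S$, $E$ and the weights $Q^\lambda=M^{-1}\sum_{\mu\in\{\lambda\}\times[M]}Q_\mu$ for $\lambda\in[q]$.

The triples in Step 4 are mosaics. Indeed, $qb\le2qe^{h/g}\le Ke^{h/g}$, which gives both $qb\le A$ and $(qb)^g\le U$.

In the next three lemmas we assume $L<m^d$. For a box $B$ and an index $\lambda$ with $P^\lambda(B)\ge1/L$, write

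$$
w_i=-\ln\tilde P^\lambda(\theta_i\in B_i),\qquad w(I)=\sum_{i\in I}w_i.
$$

By the smoothing step,

$$
0\le w_i\le W,\qquad w([d])\le h.\tag{4}
$$

**Lemma 3.** *With probability at least $1-2^{-dm-1}$, we have $Q^\lambda(B)\ge(1-\delta)P^\lambda(B)$ for all $\lambda$ and all boxes $B$ with $P^\lambda(B)\ge1/L$.*

*Proof.* Fix $\lambda$, such a box $B$, and $\mu\in\{\lambda\}\times[M]$. Define the load of each group and the total excess load by

$$
\ell_j=w\big(\phi_\mu^{-1}(j)\big),\qquad \Delta=\sum_{j=1}^g(\ell_j-h/g)^+.
$$

By (4), $\mathbb E\ell_j\le h/g$ and $\operatorname{Var}\ell_j\le\sum_iw_i^2/g\le hW/g$. Hence $\mathbb E\Delta\le\sqrt{ghW}\le\Gamma/2$.

Changing $\phi_\mu(i)$ lowers one term of $\Delta$ by at most $w_i$ and raises another by at most $w_i$. It therefore changes $\Delta$ by at most $w_i$. The bounded differences inequality (McDiarmid, 1989) gives $\Pr[\Delta>\mathbb E\Delta+t]\le\exp(-2t^2/(hW))$. Taking $t=\sqrt{h\Lambda}\le\Gamma/2$ and using $\Lambda\ge W\ln(3/\delta)$, we obtain

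$$
\Pr[\Delta>\Gamma]\le\delta/3.\tag{5}
$$

Now condition on $\phi_\mu$. Among the $b$ entries of list $\mu$ used in Step 4, let $Y_j$ be the fraction that satisfy the restrictions of $B$ on group $j$. Then $Q_\mu(B)=\prod_jY_j$. The $Y_j$ are independent, because they involve disjoint coordinates of samples from a product distribution. Also, $bY_j$ is binomial with parameters $b$ and $e^{-\ell_j}$. Thus $Z=Q_\mu(B)/\tilde P^\lambda(B)$ satisfies

$$
\mathbb E[Z\mid\phi_\mu]=1,\qquad
\mathbb E[Z^2\mid\phi_\mu]\le\prod_{j=1}^g\Big(1+\frac{e^{\ell_j}}{b}\Big)\le2^ge^{\Delta}.
$$

Let $Z'=Z\cdot\mathbf 1[\Delta\le\Gamma]$. Then $\mathbb EZ'\ge1-\delta/3$ by (5), and $\mathbb E(Z')^2\le V:=2^ge^\Gamma$.

Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$, we have $\mathbb Ee^{-uZ'}\le\exp(-u\,\mathbb EZ'+u^2V/2)$ for $u\ge0$. Apply Markov's inequality with $u=\delta/(3V)$. The average of the $M$ independent copies of $Z'$ is below $1-2\delta/3$ with probability at most

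$$
\exp\big(-M\delta^2/(18V)\big)\le e^{-D}.
$$

Outside this event, $Z\ge Z'$ and (3) give

$$
Q^\lambda(B)\ge(1-2\delta/3)\tilde P^\lambda(B)\ge(1-\delta)P^\lambda(B).
$$

There are at most $q2^{dm}$ pairs $(\lambda,B)$, and $q2^{dm}e^{-D}=2^{-dm-1}$. ∎

**Lemma 4.** *With probability at least $1-2^{-dm-1}$, for every list, every $\lambda$ and every box $B'$, the first entry of the list that lies in $B'$ has index at most $K/\tilde P^\lambda(B')$.*

*Proof.* Let $K_0=K/(2q)\ge1$ and $\rho=\tilde P^\lambda(B')$. The first $q\lceil K_0/\rho\rceil\le K/\rho$ entries include $\lceil K_0/\rho\rceil$ samples from $\tilde P^\lambda$. These all miss $B'$ with probability at most $e^{-K_0}=e^{-D}/(qM+1)$. Take a union bound over the $qM+1$ lists and the pairs $(\lambda,B')$. ∎

The next lemma applies to every scenario of $S$. This includes the scenarios added only to connect others, and those whose grouping is badly unbalanced for the box in question.

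**Lemma 5.** *Suppose that the conclusion of Lemma 4 holds. If $P^\lambda(B)\ge1/L$ for some $\lambda$, then $S\cap B$ induces a connected subgraph of $(S,E)$.*

*Proof.* For $I\subseteq[d]$, let $\nu_\mu(I)$ be the index of the first entry of list $\mu$ that satisfies the restrictions of $B$ on $I$. This index cannot increase when $I$ shrinks. By Lemma 4,

$$
\nu_\mu(I)\le Ke^{w(I)}.\tag{6}
$$

We join every mosaic whose scenario lies in $B$ to one fixed scenario, through adjacent mosaics whose scenarios lie in $B$.

*The target.* Put $y_0=0$. For $j\in[g]$, let $y_j$ be the largest integer $y$ with $y_{j-1}\le y\le d$ and $\nu_0((y_{j-1},y])\le A$. If $y_j<d$, then (6) and the definition of $A$ give

$$
w\big((y_{j-1},y_j+1]\big)>h/g+W,
$$

so $w((y_{j-1},y_j])>h/g$. By (4), this cannot happen for all $j\in[g]$. Hence $y_g=d$.

The target copies, on each interval $(y_{j-1},y_j]$, the first entry of list $0$ that satisfies the restrictions of $B$ there. It does not depend on $\mu$.

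*Lowering the indices.* Fix $\mu\in\mathcal J$. For breakpoints $p$, define $a^*(p)$ by $a_j^*(p)=\nu_0(I_j)$ and $a^*_{g+j}(p)=\nu_\mu(I_{g+j})$ for $j\in[g]$. The pieces partition $[d]$, so (4) and (6) give

$$
\prod_{j=1}^{2g}a_j^*(p)\le K^{2g}e^h=U/A.\tag{7}
$$

If the scenario of a mosaic $(\mu,p,a)$ lies in $B$, then $a^*(p)\le a$ entrywise. Replace the entries of $a$ by those of $a^*(p)$, one at a time. Every intermediate triple is a mosaic whose scenario lies in $B$, and consecutive ones are adjacent. We reach $(\mu,p,a^*(p))$.

*Growing an interval.* Suppose that we have reached a mosaic $(\mu,p,a^*(p))$ with $p_l=y_l$ for all $l<j$, where $j\in[g]$. Since $a_j^*(p)\le A$, the maximality of $y_j$ gives $p_j\le y_j$. Set

$$
p'_l=p_l\quad(l<j),\qquad p'_l=\max\{p_l,y_j\}\quad(j\le l\le g).
$$

Piece $j$ becomes $(y_{j-1},y_j]$. Every other piece, of either kind, shrinks or stays the same.

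Let $a'$ be $a^*(p)$ with entry $j$ replaced by $\nu_0((y_{j-1},y_j])$. The new entry is at most $A$, so $\prod_la'_l\le U$ by (7). Thus $(\mu,p',a')$ is a mosaic. It is adjacent to the current one, and its scenario lies in $B$. Lowering its indices leads to $(\mu,p',a^*(p'))$, and now $p'_l=y_l$ for all $l\le j$.

After doing this for $j=1,\dots,g$, the breakpoints are $y$. The pieces taken from list $\mu$ are empty because $y_g=d$, so the scenario is the target. Adjacent mosaics have scenarios that are equal or joined in $E$. This proves the lemma. ∎

**Theorem 6.** *Let $P^1,\dots,P^q$ be product distributions, $L\ge1$ and $0<\delta\le1/2$. With probability at least $1-2^{-dm}$, the output $(S,Q^\lambda,E)$ of Algorithm 1 is an $(L,\delta)$-design for $P^\lambda$ for every $\lambda$. Its size, and the number of arithmetic and sampling operations used, are at most*

$$
L\cdot\exp\Big(O\big((\ln L)^{2/3}\Lambda^{1/3}+\Lambda\big)\Big),
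$$

*where $\Lambda$ is given by (2) and the implied constant is absolute.*

*Proof.* If $L\ge m^d$, every box is connected, the weights are exact, and the size is at most $(1+dm)L$. Otherwise the design property follows from Lemmas 3–5, and it remains to count.

The number of admissible index vectors is at most

$$
\sum_{a\in[A]^{2g}}\frac{U}{\prod_ja_j}\le U(1+\ln A)^{2g}.
$$

There are therefore at most $qM(d+1)^gU(1+\ln A)^{2g}$ mosaics. Each is adjacent to at most $2gA(d+1)^g$ others.

Since $L<m^d$, we have $h\le dm$. Hence $g$, $\Gamma$, $\ln M$, $K$ and $\ln A$ are all bounded by a fixed polynomial in $dmq$ and $\Lambda$. It follows that $\ln K$ and $\ln(1+\ln A)$ are $O(\Lambda)$, and that

$$
\ln M\le\Gamma+O(g+\Lambda),\qquad \ln A\le h/g+O(\Lambda),\qquad \ln U\le h+h/g+O(g\Lambda).
$$

Consequently

$$
\ln(|S|+|E|)\le h+2h/g+2\sqrt{gh\Lambda}+O(g\Lambda).
$$

If $h\le\Lambda$, then $g=1$ and the last three terms are $O(\Lambda)$. Otherwise $(h/\Lambda)^{1/3}\le g\le2(h/\Lambda)^{1/3}$, and they are $O(h^{2/3}\Lambda^{1/3})$.

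The algorithm enumerates the mosaics and adjacencies just counted. Forming the scenarios, removing duplicates and adding the weights costs a further factor $e^{O(\Lambda)}$. ∎

### 3.3. Consequences for MSSPs

We state the main result for mixtures of product distributions. Independent parameters correspond to $q=1$.

**Theorem 7.** *Consider an MSSP as in Section 2.1 whose distribution $P=\sum_{\lambda=1}^q\alpha_\lambda P^\lambda$ is a given mixture of product distributions. Suppose that some $\varepsilon$-accurate model has at most $n$ scenarios, with any weights and any number of pairs. Let $0<\delta\le1/2$. Given $n$ and $\delta$, Algorithm 1 yields, with probability at least $1-2^{-dm}$, an $(\varepsilon+2\delta)$-accurate model with*

$$
|S|+|E|\ \le\ n\cdot\exp\Big(O\big((\ln n)^{2/3}\Lambda^{1/3}+\Lambda\big)\Big).
$$

*For fixed $\delta$ and $\eta>0$, this is at most $n^{1+\eta}(dmq)^{O(1)}$. Every feasible solution of the model yields a policy whose value under $P$ is within $\varepsilon+2\delta$ of the value of that solution.*

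*Proof.* Apply Theorem 6 with $2n/\delta^2$ in place of $L$ and $\delta/2$ in place of $\delta$. This changes $\Lambda$ by a bounded factor, and $\ln(2n/\delta^2)=\ln n+O(\Lambda)$. The size bound follows. Put $Q=\sum_\lambda\alpha_\lambda Q^\lambda$.

Let $P(B)\ge\delta/n$. The components with $P^\lambda(B)<\delta^2/(2n)$ contribute at most $(\delta/2)P(B)$ to $P(B)$. At least one other component exists, so $S\cap B$ is connected. Summing over the other components gives

$$
Q(B)\ge(1-\delta/2)^2P(B)\ge(1-\delta)P(B).
$$

Thus $(S,Q,E)$ is an $(n/\delta,\delta)$-design for $P$. Lemmas 1 and 2 give the claims about accuracy and policies. The second form of the size bound follows from the inequality $u^{2/3}\Lambda^{1/3}\le\gamma u+\Lambda/\gamma^2$, which holds for all $u\ge0$ and $\gamma>0$. ∎

The algorithm does not inspect the events, constraints or payoff. They influence the construction only through $n$.

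Theorem 7 guarantees connectivity in heavy boxes only. For the pipeline problem, a second distribution removes this qualification.

**Theorem 8.** *Consider a pipeline problem with independent products and arbitrary success probabilities, in which every feasible plan completes at most $k$ trials. For $0<\delta\le1/2$, Algorithm 1 yields, with probability at least $1-2^{-dm}$, a $2\delta$-accurate model of size*

$$
2^k\exp\Big(O\big(k^{2/3}\Lambda^{1/3}+\Lambda\big)\Big),
$$

*where $q=2$ in (2). Every feasible solution of this model is the restriction of a policy, and so satisfies the NACs of all scenario pairs. For fixed $\delta$ and $\ln(dm)=o(k)$, the size is $2^{k+o(k)}$.*

*Proof.* Apply Theorem 6 with $L=2^k/\delta$ and $P^1=P$. Let $P^2$ be the distribution under which every trial succeeds with probability $1/2$.

After the first $j$ events of a product, each possible observation of that product has $P^2$-probability at least $2^{-j}$. Therefore every box reached by a policy has $P^2(B)\ge2^{-k}$.

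This has two consequences. First, a policy has at most $2^k$ leaves. Hence $\tau(L)\le\delta$, and Lemma 1 gives the accuracy. Second, $S\cap B$ is nonempty and connected for every reachable box. The induction in Lemma 1 then applies at every node, and the resulting policy agrees with the solution on all of $S$. ∎

**Remark 1.** Accuracy can also be obtained with pairs that differ in a single parameter. Replace each edge by a path that changes one parameter at a time, and give the new scenarios weight zero. The path stays in every box that contains its ends, and the size grows by a factor of at most $2d$. Lemma 1 remains valid, since its induction can be run on the connected component that contains the original scenarios of each heavy box. Exact non-anticipativity is not claimed for the added scenarios.

### 3.4. Illustration of the Construction for a Simple Example

We trace the proof of Lemma 5 for six binary parameters, with the illustrative values $g=2$, $A=3$ and $U=12$. Let $\phi_\mu$ put the odd parameters in group 1 and the even parameters in group 2. Suppose that the lists begin

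$$
z^0:\ 011010,\ 100001,\ 110110,\qquad z^\mu:\ 010100,\ 111011,\ 000101.
$$

Let $B$ be the box $\theta_1=1$, $\theta_2=0$, $\theta_4=1$. The longest initial interval on which one of the first three entries of $z^0$ fits $B$ is $\{1,2,3\}$, so $y=(3,6)$. Table 1 shows the path from one scenario of $B$ to the target.

*Table 1. A path of NAC pairs inside $B$.*

| Move | $(p_1,p_2)$ | $a$ | Scenario |
|---|---|---|---|
| Start | $(0,0)$ | $(1,1,2,3)$ | $101111$ |
| Grow interval 1 | $(3,3)$ | $(2,1,2,3)$ | $100111$ |
| Lower $a_3$ | $(3,3)$ | $(2,1,1,3)$ | $100101$ |
| Lower $a_4$ | $(3,3)$ | $(2,1,1,1)$ | $100100$ |
| Grow interval 2 | $(3,6)$ | $(2,3,1,1)$ | $100110$ |

The products of the indices are $6,12,6,2,6$. As an interval takes over restrictions from the groups, the groups can use earlier samples. This keeps the product bounded along the path.

## 4. Lower Bounds and Comparison with Sampled Scenario Sets

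We use the instance $\mathcal I(d,k)$ of Section 2.2, and write success and failure as $+1$ and $-1$. Every $\varepsilon$-accurate model of this instance satisfies

$$
|Q(F)-P(F)|\le\varepsilon\quad\text{for every }F\subseteq\mathbb S\text{ that depends on at most }k\text{ parameters}.\tag{8}
$$

To see this, let the payoff be $1$ if the final box is contained in $F$, and $0$ otherwise. Testing the relevant products is optimal. It gives value $Q(F)$ in the model and $P(F)$ in the full problem.

**Theorem 9.** *Let $k\ge3$ and $d\ge2k^5$, and let $\xi_1,\xi_2,\dots$ be independent samples from $P$ in $\mathcal I(d,k)$. With probability at least $1-e^{-k}$, the scenarios $\xi_1,\dots,\xi_{4^k}$ are distinct, and every $1/12$-accurate model whose weights are supported on them has*

$$
|E|\ge\frac{4^k}{60k^2}.
$$

*On the same event, for every sample size $n$, every $1/12$-accurate model with $\operatorname{supp}Q\subseteq\{\xi_1,\dots,\xi_n\}\subseteq S$ has size at least $4^k/(60k^2)$.*

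*Proof.* Let $\Xi=\{\xi_1,\dots,\xi_{4^k}\}$. By Hoeffding's inequality, two samples have inner product above $2d/k^2$ with probability at most $\exp(-2d/k^4)\le e^{-4k}$. With probability at least $1-16^ke^{-4k}\ge1-e^{-k}$, this happens for no two of the first $4^k$ samples. Assume so. These samples are then distinct, and the last assertion follows from the first, since $n\ge4^k$ forces $|S|\ge4^k$.

*Counting exits.* Say that $u\in\mathbb S$ is *near* $r\in\Xi$ if $\langle u,r\rangle>2d/k$. Each member of $\Xi$ is near itself and no other member. If $u$ is near $t\ge1$ members, the Cauchy–Schwarz inequality applied to $u$ and their sum gives, as in the Johnson bound,

$$
\frac{2td}{k}<\sqrt d\,\sqrt{td+2t^2d/k^2}.
$$

Hence $t<k^2/2$.

An *exit* is a triple $(r,u,u')$ with $r\in\Xi$ and $\{u,u'\}\in E$, such that $u$ is near $r$ and $u'$ is not. There are at most $k^2|E|$ exits. In an exit, $r$ and $u'$ agree in at most $(1/2+1/k)d$ parameters. For a uniformly random set $c$ of $k-1$ products, a given exit therefore lies within one class of $\Pi(c)$ with probability at most

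$$
(1/2+1/k)^{k-1}\le e^22^{1-k}.\tag{9}
$$

*Accuracy requires many exits.* Fix a set $c$ of $k-1$ products and a product $i\notin c$. Call a class of $\Pi(c)$ *linked* if it contains a path of $(S,E)$ between two distinct members of $\Xi$. Following the path from one end shows that a linked class contains an exit. Let $F$ be the union of the classes that are not linked.

Consider the following payoff. A plan earns nothing unless it tests the products of $c$ in the first $k-1$ periods. If it does, it earns $1/2$ by idling in the last period, $1$ by testing $i$ successfully, and $0$ otherwise. The true optimal value is $1/2$.

In the model, let all scenarios first test $c$ in the same order. In the last period, a scenario tests $i$ if its class is not linked and its connected component within the class contains a member of $\Xi$ with $\theta_i=1$. All other scenarios idle. The last decision is constant on each component, so the solution is feasible. Since $Q$ is supported on $\Xi$, its value is

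$$
\tfrac12+\tfrac12\,Q\big(F\cap\{\theta_i=1\}\big).
$$

Accuracy gives $Q(F\cap\{\theta_i=1\})\le1/6$. By (8), $P(F)/2\le1/6+1/12$, so $P(F)\le1/2$. Thus at least $2^{k-2}$ classes are linked, for every $c$.

Averaging over $c$ and using (9), we obtain $k^2|E|\,e^22^{1-k}\ge2^{k-2}$. The claim follows because $8e^2<60$. ∎

For $d=2k^5$, Theorem 8 gives size $2^{k+o(k)}$ at the same accuracy. On this family, a Monte Carlo sample with a minimum-cardinality NAC set is therefore almost quadratically larger than necessary.

**Remark 2.** Theorem 7 does not extend to arbitrary dependent distributions if weight may be placed only on realizable scenarios. Take $d=2k^5$ with $k$ large. Let $P'$ be the empirical distribution of the first $n=\lceil Ck2^k\ln d\rceil\le4^k$ samples, for a large constant $C$. By Chernoff's bound and a union bound, with probability at least $1/2$ we have $P'(B)\ge\frac{23}{24}P(B)$ for all boxes that fix at most $k$ parameters. Fix a sample for which both this and the event of Theorem 9 hold.

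The values of any policy under $P$ and $P'$ then differ by at most $1/24$. The problem with distribution $P'$ has an exact model with $n$ scenarios, namely the sample with all pairs. Any $1/24$-accurate model for $P'$ is $1/12$-accurate for $P$. If its weights are supported on the sample, it has at least $n^{2-o(1)}$ pairs.

Finally, the need for about $2^k$ scenarios does not come from unusual payoffs. It already arises with ordinary costs and revenues. Let $f_i=1$ if product $i$ is tested successfully, and $f_i=0$ otherwise. Let

$$
f_0=\frac12+\frac{\#\text{successful trials}-\#\text{failed trials}}{2k}.
$$

This is the scaled profit when a trial costs $1$ and a success earns $2$.

**Proposition 10.** *Let $0<\varepsilon\le1/8$. If a model of $\mathcal I(d,k)$ has error at most $\varepsilon$ for each of $f_0,f_1,\dots,f_k$, then $\log_2|S|\ge(1-6\sqrt\varepsilon)k$.*

*Proof.* We use the conditioning argument familiar from correlation rounding (Raghavendra and Tan, 2012). Accuracy for $f_i$ gives $\mathbb E_Q\theta_i\ge-2\varepsilon$ for $i\in[k]$. Since $v(f_0)=1/2$, no policy has expected profit above $2\varepsilon k$ under $Q$.

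Order the first $k$ products at random. Let $H_l$ be the conditional entropy under $Q$, in bits, of the $l$th outcome given the preceding ones, averaged over the order. Then $H_1\ge\dots\ge H_k$ and $\sum_lH_l\le\log_2|S|$.

Put $\gamma=\sqrt{8\varepsilon}$ and $j=k-\lceil\gamma k\rceil$. Test the first $j$ products. Then test each of the other $k-j$ products exactly when its conditional mean $\rho_i$ under $Q$, given those $j$ outcomes, is positive. Such a product contributes

$$
\mathbb E\rho_i^+=\tfrac12\mathbb E|\rho_i|+\tfrac12\mathbb E_Q\theta_i\ge\tfrac12\mathbb E|\rho_i|-\varepsilon.
$$

By concavity, a sign with mean $\rho$ has entropy at least $1-|\rho|$. Averaging over the order therefore gives

$$
2\varepsilon k\ \ge\ -2\varepsilon k+\tfrac12(k-j)(1-H_{j+1}).
$$

Hence $H_{j+1}\ge1-\gamma$, and

$$
\log_2|S|\ge(j+1)H_{j+1}\ge(1-\gamma)^2k\ge(1-6\sqrt\varepsilon)k.\qquad∎
$$

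## 5. Conclusions

For independent parameters, the quadratic growth of NAC sets on incomplete scenario sets can be avoided by choosing the scenarios suitably. At an arbitrarily small fixed loss of accuracy, scenarios and NAC pairs together can be made almost as few as the scenarios alone must be, up to a polynomial factor in the numbers of parameters and values. For pass/fail pipelines with $k$ trials and polynomially many products and stages, this gives exactly non-anticipative models of size $2^{k+o(k)}$. Monte Carlo sampling can require size $4^{k-o(k)}$ on the same problems.

The lower-order factors in Algorithm 1 are large, and we make no claim of savings on small instances. Two questions remain open. The first is whether the overhead in Theorem 6 can be reduced to a polynomial in $dmq/\delta$. The second is whether almost linear size is possible when connectivity is required in every box, including those that no plan can reach within the horizon.
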